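# Logarithmic Cost for One Unit of Connectivity in Network Design with Orientation Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimum cost $k$-strongly connected subgraph problem with *orientation constraints*, in which an edge may be used in only one of its two directions, and the two directions have different nonnegative costs. Khanna, Naor and Shepherd obtained connectivity $k-1$ at $2k$ times the cost of the linear programming (LP) relaxation for connectivity $k$. We give a randomized algorithm that obtains connectivity $k-1$ at $O(\log n)$ times this cost, for every $k$, where $n$ is the number of nodes. More generally, for $0\le\varepsilon\le1$ we round a fractional solution of connectivity $k+\varepsilon$ to an integral solution of connectivity $k$, losing a factor $O(\min\{n,1/\varepsilon\}\log n)$ in cost. For $k\ge2$ this is best possible up to the logarithm. In particular, the $\Omega(n)$ integrality gap of Singh and Végh is nearly tight. The method extends to crossing supermodular requirements $f$ that are positive on every cut: we satisfy $f-1$ at $O((f_{\max}/f_{\min})\log n)$ times the LP cost for $f$.

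## 1 Introduction

In many network design problems one must decide both which edges to buy and in which direction to use each of them. Khanna, Naor and Shepherd [13] introduced the following model for making the two decisions together.

INPUT: A digraph $D=(V,A)$ on $n\ge2$ nodes, costs $c\ge0$ on the arcs, and an integer requirement $f(S)$ for each *proper* set $S$, that is, each set with $\emptyset\ne S\ne V$. There is also a collection $\mathcal E$ of disjoint pairs $\{a,a^-\}$ of oppositely directed arcs. Each arc and each pair has nonnegative integer bounds $\underline b$ and $\overline b$.

GOAL: Solve the following integer program, in which $\delta^+(S)$ consists of the arcs that leave $S$.

$$(I)\qquad \min\ cx$$

$$x(\delta^+(S))\ge f(S)\qquad\text{for each proper } S \tag{1}$$

$$\underline b_{a,a^-}\le x_a+x_{a^-}\le \overline b_{a,a^-}\qquad\text{for each }\{a,a^-\}\in\mathcal E \tag{2}$$

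$$\underline b_a\le x_a\le \overline b_a,\quad x_a\text{ integer}\qquad\text{for each } a\in A \tag{3}$$

The inequalities (2) are the *orientation constraints*. A pair with upper bound 1 models an undirected edge that may be bought in either direction, but not in both. A vector *covers* $f$ if it satisfies (1). A real vector satisfying the inequalities in (2) and (3) is a *fractional selection*.

Throughout, $f$ is given by an oracle and is *crossing supermodular*:

$$f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y)\qquad\text{whenever } X\cap Y\ne\emptyset,\ X\cup Y\neq V.$$

The principal example is $f\equiv k$, which asks for a *$k$-strongly connected* digraph, one with $k$ arc-disjoint paths from every node to every other.

Each of the two decisions is well understood in isolation. Without orientation constraints there is a 2-approximation algorithm [5, 14]. If the edges have been bought and need only be oriented, the problem is a submodular flow problem and can be solved exactly [4, 6].

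### 1.1 Our Problems

Let $\mathrm{OPT}(f)$ be the optimum of (I), and let $\mathrm{LP}(f)$ be the least cost of a fractional selection covering $f$. We also use $\mathrm{LP}(f)$ for nonintegral $f$.

Khanna, Naor and Shepherd [13] solved (I) exactly for rooted connectivity, and gave a 4-approximation for $f\equiv1$. For larger $k$ they found a $(k-1)$-strongly connected solution of cost at most $2k\cdot\mathrm{LP}(k)$. They conjectured that iterative rounding would give a constant factor with no loss of connectivity. Singh and Végh [16] refuted this: the ratio $\mathrm{OPT}(k)/\mathrm{LP}(k)$ can be $\Omega(n)$ for every $k\ge2$. Constant factors are known for several related problems with symmetric costs and no predirected arcs [2, 16]. For asymmetric costs, we know of no improvement on the factor $2k$.

This leaves open how much the LP says about highly connected networks. For undirected $k$-edge connectivity, giving up a constant number of units of connectivity allows rounding at no extra cost [10]. With orientation constraints, the known price after giving up one unit grows linearly with $k$. We ask whether this growth is necessary, and how much connectivity must be given up before the gap of [16] disappears.

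### 1.2 Our Results

All our algorithms are randomized. They run in expected polynomial time, and their output always meets the stated bounds, provided the LP in question is feasible.

Our main result is that, for every $k\ge2$, a $(k-1)$-strongly connected solution satisfying all orientation constraints can be found at cost $O(\log n)\cdot\mathrm{LP}(k)$. The hidden constant is absolute. When $k$ is polynomial in $n$, this is an exponential improvement on [13].

Our second result determines the whole trade-off up to a logarithm. For $0\le\varepsilon\le1$ we find a $k$-strongly connected solution of cost $O(\min\{n,1/\varepsilon\}\log n)\cdot\mathrm{LP}(k+\varepsilon)$. For $k\geq2$, a factor $\Omega(\min\{n,1/\varepsilon\})$ is necessary.

Both upper bounds come from a rounding theorem for crossing supermodular functions (Theorem 4). It also shows that if $1\le f_{\min}\le f(S)\le f_{\max}$ for all proper $S$, then $f-1$ can be covered at cost $O((f_{\max}/f_{\min})\log n)\cdot\mathrm{LP}(f)$. We do not obtain a constant factor, nor a logarithmic factor for arbitrary crossing supermodular functions.

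The algorithm buys a random sample of arcs and then completes it along shortest paths. The usual analysis of sampling [11] does not apply, since a digraph may have exponentially many minimum cuts. We look instead at the obstructions to orientability, which are families of cuts arranged on a tree [7]. An arc traces a path in this tree and may help many cuts along the way; this is what causes the gap in [16]. We show that a single sample, together with the spare connectivity, replaces the contribution of each arc to all cuts *except the first and last on its path*. This holds for all trees at once (Section 4). The two remaining contributions are paid for by shortest path duality (Section 5).

## 2 Preliminaries

We write $\chi_S$ for the incidence vector of $S$, and $\delta^-(S)$ for $\delta^+(V-S)$. For an arc set $H$, let $\delta_H^+(S)=H\cap\delta^+(S)$. A family of proper sets is a *crossing family* if it contains $X\cap Y$ and $X\cup Y$ for all members $X,Y$ with $X\cap Y\ne\emptyset$ and $X\cup Y\ne V$. It is *cross-free* if any two members are nested, are disjoint, or have union $V$. A cross-free family has at most $4n$ distinct members.

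We use two known facts about an integer-valued crossing supermodular function $h$ on the proper sets.

**Lemma 1** ([4, 9]) *Consider a digraph on $V$ with integer or infinite capacities. The nonnegative vectors $y$ that obey the capacities and satisfy $y(\delta^+(S))-y(\delta^-(S))\ge h(S)$ for all proper $S$ form an integral polyhedron. Given an oracle for $h$ and nonnegative costs, one can find an optimal vertex, or detect emptiness, in polynomial time.*

Lemma 1 applies to orientations because replacing an amount $y$ of the arc $(v,u)$ by the arc $(u,v)$ changes the out-degree of $S$ by $y\,(\chi_S(u)-\chi_S(v))$.

**Lemma 2** ([8]) *There is a vector $d\in\mathbb R^V$ with $d(V)=0$ and $d(S)\ge h(S)$ for all proper $S$ if and only if $\sum_i h(Q_i)\le0$ and $\sum_i h(V-Q_i)\le0$ for every partition $\{Q_i\}$ of $V$ into proper sets.*

Let $T$ be a directed tree, whose vertices we call *points*, and let $\varphi$ map $V$ to the points. Each tree arc $e$ determines the set $S_e$ of nodes mapped to its tail side. Every cross-free family, with repetitions allowed, arises in this way [4]. The *path* of an arc $(u,v)\in A$ is the path in $T$ from $\varphi(u)$ to $\varphi(v)$. The arc leaves $S_e$ exactly when its path traverses $e$ forwards.

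We call $(T,\varphi)$ a *tree-composition* of a proper set $Z$ if every $S_e$ is proper, every point is a source or a sink, and $Z$ is the set of nodes mapped to sources. In this case

$$\sum_e\chi_{S_e}-\chi_Z\ \text{ is constant on } V. \tag{4}$$

This notion is due to Frank [7]. The next lemma is part of the same theory; we include a proof of the form we need.

**Lemma 3** *Let $\mathcal F$ be a crossing family and $Z$ a proper set. Suppose that for all $p\in Z$ and $q\notin Z$ some $S_{pq}\in\mathcal F$ contains $p$ but not $q$. Then $Z$ has a tree-composition with at most $4n$ tree arcs, all of whose sets lie in $\mathcal F$.*

**Proof:** Take any multiset of members of $\mathcal F$, and let $\psi$ be the sum of their incidence vectors. Uncrossing makes the multiset cross-free without changing $\psi$ or its size. Represent it by a tree. Extend $\psi$ to the points by counting the tree arcs that have the point on their tail side. Then $\psi$ drops by one along each tree arc. Given $j$, keep the tree arcs from level $j$ to level $j-1$ and contract the rest. This gives a tree-composition of $\{v\in V:\psi(v)\ge j\}$ whenever that set is proper.

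Call $X\subseteq V$ *representable* if $\psi-\chi_X$ is constant for some multiset, possibly empty. Applying the construction to the union of multisets for $X$ and $Y$, and using (4), shows that $X\cap Y$ and $X\cup Y$ are representable. Hence so is $Z=\bigcup_p\bigcap_qS_{pq}$.

Apply the construction to a smallest multiset representing $Z$. The result is again smallest, so it contains no complementary pair. It therefore has no repeated set. Indeed, two tree arcs with the same set point the same way along the path joining them, and no node is mapped between them. An oppositely directed tree arc on that path would then give the complement. So there are at most $4n$ tree arcs. □

## 3 Crossing Supermodularity

We now state the rounding theorem and describe its algorithm.

**Theorem 4** *Let $f$ be integer-valued and crossing supermodular, and let $x$ be a rational fractional selection. Let $\lambda$ and $\varepsilon$ be rationals with $0<\varepsilon\le\min\{1,\lambda\}$ such that, for every proper $S$,*

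$$x(\delta^+(S))\ge\lambda\qquad\text{and}\qquad\Big(1-\frac{\varepsilon}{\lambda}\Big)\,x(\delta^+(S))\ge f(S)-\frac1{16n}.$$

*Then a feasible solution to (I) of cost $O(\varepsilon^{-1}\log n)\cdot cx$ can be found in expected polynomial time.*

We first double the instance, so that each fractional arc poses either a question of buying or a question of orienting. The return to the original instance uses the final rounding step of [13].

**Lemma 5** *In polynomial time one can find $w\ge0$ with $cw\le4cx$ and $w(\delta^+(S))\ge2x(\delta^+(S))$ for all $S$, together with some pairs of $\mathcal E$ called* edges, *having the following properties. Put $r=w-\lfloor w\rfloor$, and let $N$ be the support of $r$.*

*(a) $|N|\le2n^2$, and $r_a+r_{a^-}=1$ for every edge $\{a,a^-\}$.*

*(b) Suppose $H\subseteq N$ contains exactly one arc of each edge, and $z=\lfloor w\rfloor+\chi_H$ covers $2f$. Then a feasible solution to (I) of cost at most $cz$ can be found in polynomial time.*

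**Proof:** Start with $w=2x$. Call a pair an edge if $\lceil w_a\rceil+\lceil w_{a^-}\rceil>2\overline b_{a,a^-}$. Both values are then fractional, and their integer parts sum to $2\overline b_{a,a^-}-1\ge1$. Raise the cheaper of the two until $w_a+w_{a^-}=2\overline b_{a,a^-}$. The increase is less than 1, so the cost of the pair at most doubles.

Next fix two nodes and consider the fractional arcs between them. Regard their fractional parts as variables in $[0,1]$, with a single variable for each edge. Keep the total in each direction fixed, and move to a cheapest vertex of the resulting polytope. At most two variables stay fractional. Doing this for all pairs of nodes, and dropping the edges that became integral, gives (a).

For (b), note that $\lfloor2x\rfloor\le z\le\lceil2x\rceil$. Moreover, every pair satisfies

$$2\underline b_{a,a^-}-1\le z_a+z_{a^-}\le2\overline b_{a,a^-}.$$

In $z/2$, round up each nonintegral value, except in pairs where both values are nonintegral. The result is a fractional selection that covers $f$ and costs at most $cz$. Each remaining nonintegral pair has one unit split evenly between its two directions. By Lemma 1, these units can be oriented integrally at no greater cost while still covering $f$. □

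The arcs of $N$ that belong to no edge are *optional*; let $B$ be the set of them. Define

$$g(S)=2f(S)-\lfloor w\rfloor(\delta^+(S)),\qquad \sigma(S)=\frac{\varepsilon}{\lambda}\,w(\delta^+(S)).$$

The function $g$ is crossing supermodular, and the hypotheses of Theorem 4 give

$$w(\delta^+(S))\ge2\lambda,\qquad g(S)\le r(\delta^+(S))-\sigma(S)+\frac1{8n}. \tag{5}$$

Let $F\subseteq N$ be a set of purchased arcs containing at least one arc of each edge. A *state* for $F$ is a pair $(H,d)$ with the following properties. The set $H\subseteq F$ consists of $F\cap B$ and exactly one arc of each edge. The vector $d\in\mathbb Z^V$ satisfies $d(V)=0$, and

$$|\delta_H^+(S)|+d(S)\ge g(S)\qquad\text{for each proper } S. \tag{6}$$

The *value* of the state is $\sum_v\max\{d(v),0\}$. The *deficiency* $\Delta(F)$ is the least value of a state, or $\infty$ if there is none. If $\Delta(F)=0$, then Lemma 5(b) applies.

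**Lemma 6** *An optimal state, if there is one, can be found in polynomial time. The deficiency is unchanged if $d$ may be real and each edge with both arcs in $F$ may be split fractionally between its two directions.*

**Proof:** Fix one choice of $H$. For each edge with both arcs in $F$, take its unused arc with capacity 1 and cost 0. Add a complete digraph with infinite capacities and unit costs, whose net outflow represents $d$. Now apply Lemma 1 with $h(S)=g(S)-|\delta_H^+(S)|$. □

Put $\theta=14\lceil\log_2n\rceil/\varepsilon$. The algorithm is as follows.

1. Compute $w$ by Lemma 5.
2. Form $F_0\subseteq B$ by including each $a\in B$ independently with probability $\min\{1,(\theta+1)r_a\}$. Let $F$ consist of $F_0$ and the cheaper arc of each edge.
3. While $\Delta(F)>0$, compute an optimal state and a shortest augmenting path (defined in Section 5), and add the labels of this path to $F$.
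4. Apply Lemma 5(b) to a state of value zero.

One identity will be used twice. Suppose an edge has $a^-\in H$ and $a=(u,v)\notin H$. Since $r_a+r_{a^-}=1$, its contribution to $r(\delta^+(S))-|\delta_H^+(S)|$ is

$$r_a\,(\chi_S(u)-\chi_S(v)). \tag{7}$$

## 4 Sampling

Although there may be exponentially many small directed cuts, *disjoint* sets with small cuts can be separated by sets with short descriptions. To prove this we adapt Karger's method of describing a cut by the few edges it shares with a spanning tree [12]. Arborescence packings are used in a related way in [1] to find a minimum directed cut.

Fix a root. By Edmonds' theorem [3], a nonnegative vector with weight at least 1 leaving every proper set dominates a convex combination of spanning in-arborescences. It likewise dominates a convex combination of spanning out-arborescences. By (5), this applies to $w/(2\lambda)$. After parallel arcs are identified, Carathéodory's theorem lets us use at most $n^2$ arborescences in each combination. Let $\mathcal R$ be the resulting collection of at most $2n^2$ trees. It is used only in the analysis.

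For $X\subseteq V$, let $\kappa(X)$ be the minimum, over the trees in $\mathcal R$, of the number of arcs with exactly one end in $X$. Clearly $\kappa(X)=\kappa(V-X)$, and $\kappa(X)\ge1$ if $X$ is proper. A set is determined by a spanning tree, the arcs it cuts in that tree, and a choice of side. So for $i\ge1$,

$$|\{X:\kappa(X)=i\}|\le 2n^2\cdot n^i\cdot2\le n^{5i}. \tag{8}$$

**Lemma 7** *For pairwise disjoint sets $Q_1,\dots,Q_m\subseteq V$ there are pairwise disjoint sets $\widehat Q_i\supseteq Q_i$ with*

$$\sum_i\kappa(\widehat Q_i)\le\frac1\lambda\sum_iw(\delta^+(Q_i)).$$

*The same statement holds with $\delta^-$ in place of $\delta^+$.*

**Proof:** For an in-arborescence $R$, let $C$ be the set of its arcs that leave some $Q_i$. By averaging, some in-arborescence $R\in\mathcal R$ has $|C|\le\sum_iw(\delta^+(Q_i))/(2\lambda)$. The components of $R-C$ are in-trees. Let $\widehat Q_i$ be the union of those whose root lies in $Q_i$. These sets are pairwise disjoint.

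The path from a node of $Q_i$ to the root of its component uses no arc of $C$, so it never leaves $Q_i$. Hence $Q_i\subseteq\widehat Q_i$. Finally, an arc of $R$ with exactly one end in $\widehat Q_i$ belongs to $C$, and each arc of $C$ is counted for at most two indices $i$.

For $\delta^-$, use the out-arborescences. □

For disjoint $X,Y\subseteq V$, let $B(X,Y)$ be the set of optional arcs from $X$ to $Y$. Call $F_0$ *good* if $c(F_0)\le2(\theta+1)\,cr$ and, for all disjoint $X$ and $Y$,

$$r(B(X,Y))-|F_0\cap B(X,Y)|\le\frac\varepsilon2\,(\kappa(X)+\kappa(Y)). \tag{9}$$

**Lemma 8** *The sample $F_0$ is good with probability at least $1/3$.*

**Proof:** Let $\zeta_a$ be the indicator of $a\in F_0$. We claim that $\mathbf E\,e^{\theta(r_a-\zeta_a)}\le1$. This is clear if $a$ is chosen with probability 1. Otherwise the expectation is at most

$$\exp\big(r_a\,[\theta-(\theta+1)(1-e^{-\theta})]\big),$$

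which is at most 1 because $e^\theta\ge\theta+1$.

By independence and Markov's inequality, (9) fails for a given pair with probability at most

$$e^{-\theta\varepsilon(\kappa(X)+\kappa(Y))/2}\le n^{-7(\kappa(X)+\kappa(Y))}.$$

Only pairs of proper sets matter. By (8), the probability that any pair fails is at most $\big(\sum_{i\ge1}n^{-2i}\big)^2\le1/9$. The cost bound fails with probability at most $1/2$. □

For the rest of the analysis, assume that $F_0$ is good. Let $F\supseteq F_0$ be any subset of $N$ containing an arc of each edge.

**Lemma 9** *$F$ has a state.*

**Proof:** Choose any $H$ as in the definition of a state, and put $h(S)=g(S)-|\delta^+_H(S)|$. By Lemma 6 a real vector $d$ suffices, so we verify the conditions of Lemma 2.

Let $S_1,\dots,S_m$ be the parts of a partition into proper sets, or the complements of these parts. The parts of a partition cannot be enlarged while remaining disjoint. So Lemma 7 gives $\varepsilon\sum_i\kappa(S_i)\le\sum_i\sigma(S_i)$ in both cases.

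Now consider $\sum_i\big(r(\delta^+(S_i))-|\delta_H^+(S_i)|\big)$. The edges contribute zero by (7), since $\sum_i\chi_{S_i}$ is constant. The optional arcs contribute at most $\varepsilon\sum_i\kappa(S_i)$, by (9) for the pairs $(S_i,V-S_i)$. Thus (5) gives $\sum_ih(S_i)\le m/(8n)<1$. The left side is an integer, so it is at most 0. □

Given a tree-composition and an arc $a$, let $\mathrm{end}(a)\in\{0,1,2\}$ count the tree arcs that are first or last on the path of $a$ and are traversed forwards.

**Lemma 10** *For every tree-composition,*

$$\sum_e\Big(r(\delta_B^+(S_e))-|\delta^+_{F\cap B}(S_e)|\Big)\le\sum_e\sigma(S_e)+\sum_{a\in B-F}r_a\,\mathrm{end}(a).$$

**Proof:** At each sink, the sets $S_e$ of the incident tree arcs are pairwise disjoint. Apply Lemma 7 to them, and call the enlarged sets $O_e$. At each source, the sets $V-S_e$ are pairwise disjoint. Apply the $\delta^-$ version of Lemma 7 to them, and call the enlarged sets $V-I_e$. Every tree arc has one source and one sink. Hence $I_e\subseteq S_e\subseteq O_e$, and

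$$\frac\varepsilon2\sum_e\big(\kappa(I_e)+\kappa(O_e)\big)\le\sum_e\sigma(S_e). \tag{10}$$

Let $K_e=B(I_e,V-O_e)$, a subset of $\delta_B^+(S_e)$. By (9) and (10),

$$\sum_e\big(r(K_e)-|F\cap K_e|\big)\le\sum_e\sigma(S_e).$$

Consider an optional arc $a=(u,v)$ leaving $S_e$. Suppose $e$ is not last on its path. Then the path leaves the sink of $e$ backwards along another tree arc $e'$. So $v\in S_{e'}\subseteq O_{e'}$, and therefore $v\notin O_e$.

Suppose similarly that $e$ is not first. Then the path reaches the source of $e$ backwards along another tree arc $e''$. So $u\in V-S_{e''}\subseteq V-I_{e''}$, and therefore $u\in I_e$.

It follows that every $a\in\delta_B^+(S_e)-K_e$ has $e$ as its first or last tree arc. Such an arc contributes $r_a$ to the term for $e$ if $a\notin F$, and $r_a-1<0$ otherwise. Summing over $e$ proves the lemma. □

## 5 Augmenting Paths

Fix an optimal state $(H,d)$ for $F$, of value $\Delta\ge1$. A proper set is *tight* if (6) holds with equality. The slack in (6) is nonnegative and crossing submodular, so the tight sets form a crossing family.

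We extend the exchange graph used in submodular flow algorithms [6] by two new vertices for each unpurchased optional arc. Representing an arc by a new element is a device from Schrijver's reductions to submodular flows [15].

The vertices of the *auxiliary network* are the nodes of $V$, together with $a^\wedge$ and $a^\vee$ for each $a=(u,v)\in B-F$. Put $P(v)=\{v\}$ for a node $v$, and $P(a^\wedge)=P(a^\vee)=\{u,v\}$. Extend $\chi_S$ by

$$\chi_S(a^\wedge)=\min\{\chi_S(u),\chi_S(v)\},\qquad\chi_S(a^\vee)=\max\{\chi_S(u),\chi_S(v)\}.$$

There are three kinds of links.

1. *Reversal links.* For each edge, its arc $a=(u,v)\notin H$ gives a link $(u,v)$ with label $a$.
2. *Purchase links.* Each $a=(u,v)\in B-F$ gives links $(u,a^\wedge)$ and $(a^\vee,v)$, both with label $a$.
3. *Free links.* Let $\xi$ be a node or a $\wedge$-vertex, and let $\eta$ be a node or a $\vee$-vertex. There is an unlabelled link $(\xi,\eta)$ if no tight set contains $P(\xi)$ and is disjoint from $P(\eta)$.

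A link with label $a$ has *length* $c_a$ and *weight* $r_a$. Free links have length zero. Each potential free link can be tested by one submodular function minimization [9]. An *augmenting path* is a simple path from a node with $d>0$ to a node with $d<0$.

**Lemma 11** *Adding the labels of an augmenting path to $F$ reduces the deficiency by at least 1.*

**Proof:** Let the path have $m$ links and run from $p$ to $q$. Put $\tau=1/m$. We construct a fractional state as follows.

- Add to $H$ every arc that labels a purchase link of the path.
- For each reversal link of the path, with label $a$, replace an amount $\tau$ of $a^-$ by $a$.
- Decrease $d(p)$ by $\tau$ and increase $d(q)$ by $\tau$.

The value becomes $\Delta-\tau$. By Lemma 6, it suffices to check (6).

The change in $d(S)$ is the sum of the terms $\tau(\chi_S(\eta)-\chi_S(\xi))$ over the links $(\xi,\eta)$ of the path. The term of each reversal link is cancelled by the partial reversal of its edge. The other terms sum to at least $-1$. So (6) still holds for sets that were not tight, as their slack was at least 1.

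If $S$ was tight, no free link has a negative term. A purchase link has a negative term only if its label leaves $S$. In that case $S$ gains a whole new arc, which makes up for all the negative terms. □

A set $U$ of auxiliary vertices is a *barrier* if it contains every node with $d>0$, contains no node with $d<0$, and is left by no free link. We say that $S$ *splits* a set if it contains some but not all of its elements.

**Lemma 12** *Let $U$ be a barrier. Then $Z=U\cap V$ has a tree-composition with at most $4n$ tree arcs, all of whose sets are tight, such that $\varphi(u)=\varphi(v)$ for every $a=(u,v)\in B-F$ with $a^\wedge\in U$ or $a^\vee\notin U$.*

**Proof:** Let $\mathcal P$ consist of the sets $P(\xi)$ for the nodes and $\wedge$-vertices in $U$. Let $\mathcal Q$ consist of the sets $P(\eta)$ for the nodes and $\vee$-vertices outside $U$. No free link leaves $U$. So for all $P\in\mathcal P$ and $Q\in\mathcal Q$, some tight set contains $P$ and is disjoint from $Q$.

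The tight sets that split no member of $\mathcal P\cup\mathcal Q$ form a crossing family $\mathcal F$. We verify the hypothesis of Lemma 3. Fix $p\in Z$ and $q\notin Z$.

For $P\in\mathcal P$, let $S_P$ be a minimal tight set containing $P$ but not $q$. Suppose $S_P$ splits some $Q\in\mathcal Q$. Take a tight set $S'\supseteq P$ disjoint from $Q$. Then $S_P\cup S'$ misses a node of $Q$, so $S_P\cap S'$ is tight. This contradicts minimality. Hence $S_P$ splits no member of $\mathcal Q$.

Now let $S$ be a maximal tight set that contains $p$, avoids $q$, and splits no member of $\mathcal Q$. The set $S_{\{p\}}$ shows that one exists. If $S$ split some $P\in\mathcal P$, then $S\cup S_P$ would be a larger set with the same properties. Hence $S\in\mathcal F$.

Apply Lemma 3 to $\mathcal F$. Two nodes that no $S_e$ separates are mapped to the same point, which gives the last assertion. □

**Lemma 13** *The links leaving any barrier $U$ have total weight at least $\Delta/2$.*

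**Proof:** Take the tree-composition of Lemma 12. By (4) and $d(V)=0$, we have $\sum_ed(S_e)=d(Z)=\Delta$. Since the sets $S_e$ are tight and number at most $4n$, (5) gives

$$\Delta=\sum_e\big(g(S_e)-|\delta^+_H(S_e)|\big)\le\sum_e\big(r(\delta^+(S_e))-|\delta_H^+(S_e)|-\sigma(S_e)\big)+\frac12 .$$

By (7) and (4), an edge with unused arc $a=(u,v)$ contributes $r_a(\chi_Z(u)-\chi_Z(v))$ to the sum on the right. So the edges contribute at most the weight of the reversal links leaving $U$.

By Lemma 10, the optional arcs and the terms $-\sigma(S_e)$ together contribute at most $\sum_{a\in B-F}r_a\,\mathrm{end}(a)$. Consider $a=(u,v)\in B-F$ with a nonempty path. Lemma 12 gives $a^\wedge\notin U$ and $a^\vee\in U$. If the first tree arc is traversed forwards, then $\varphi(u)$ is a source. So $u\in Z$, and the link $(u,a^\wedge)$ leaves $U$. If the last tree arc is traversed forwards, then $v\notin Z$, and the link $(a^\vee,v)$ leaves $U$. So this contribution is at most the weight of the purchase links leaving $U$.

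The total weight leaving $U$ is therefore at least $\Delta-\frac12\ge\Delta/2$. □

**Lemma 14** *We have $\Delta\le8n^2$, and there is an augmenting path of length at most $4\,cr/\Delta$.*

**Proof:** By Lemma 11, no augmenting path consists of free links alone. So the vertices reachable by free links from the nodes with $d>0$ form a barrier. All links together have weight at most $2|N|\le4n^2$. Lemma 13 now gives $\Delta\le 8n^2$.

Let $L$, possibly infinite, be the least length of an augmenting path. For $0\le t<L$, the vertices within distance $t$ of the nodes with $d>0$ form a barrier $U_t$. A link with label $a$ leaves $U_t$ for a set of values $t$ of measure at most $c_a$. Each arc labels at most two links. Integrating Lemma 13 over $t$ gives $L\Delta/2\le2\,cr$. □

**Proof of Theorem 4:** Suppose $F_0$ is good. The cheaper arcs of the edges cost at most $cr$ in total, so Step 2 spends at most $(2\theta+3)\,cr$. By Lemmas 9 and 14, the deficiency is then at most $8n^2$. By Lemmas 11 and 14, Step 3 takes at most $8n^2$ iterations and spends at most

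$$\sum_{j=1}^{8n^2}\frac{4\,cr}{j}=O(\log n)\cdot cr.$$

The solution returned in Step 4 costs at most $c\lfloor w\rfloor+c(F)=O(\varepsilon^{-1}\log n)\cdot cw$, and $cw\le4cx$.

If Step 2 exceeds its cost bound, if there is no state, or if a conclusion of Lemma 14 fails, we restart with a new sample. Each trial takes polynomial time. By Lemma 8, the expected number of trials is at most 3. □

## 6 $k$-Strong Connectivity

We now derive the results of Section 1.2. In each case the fractional solution is found by the ellipsoid method [9]. When $\varepsilon=0$, we read $\min\{n,1/\varepsilon\}$ as $n$.

**Theorem 15** *Let $k\ge1$ be an integer and $\varepsilon\in[0,1]$ a rational, and suppose that some fractional selection covers $k+\varepsilon$. Then a $k$-strongly connected solution satisfying (2) and (3), of cost $O(\min\{n,1/\varepsilon\}\log n)\cdot\mathrm{LP}(k+\varepsilon)$, can be found in expected polynomial time.*

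**Proof:** Let $x$ attain $\mathrm{LP}(k+\varepsilon)$, and take $f\equiv k$. If $\varepsilon\ge1/(16n)$, apply Theorem 4 with $\lambda=k+\varepsilon$. Otherwise apply it with $\lambda=k$ and with $1/(16n)$ in place of $\varepsilon$. □

Taking $\varepsilon=1$ and replacing $k$ by $k-1$ gives our main result: connectivity $k-1$ at cost $O(\log n)\cdot\mathrm{LP}(k)$. Taking $\varepsilon=0$ bounds the integrality gap by $O(n\log n)$. For nonuniform requirements we obtain the following.

**Corollary 16** *Let $f$ be integer-valued and crossing supermodular, with given bounds $1\le f_{\min}\le f(S)\le f_{\max}$ for all proper $S$. Suppose that some fractional selection covers $f$. Then a vector that satisfies (2) and (3), covers $f-1$, and costs $O((f_{\max}/f_{\min})\log n)\cdot\mathrm{LP}(f)$ can be found in expected polynomial time.*

**Proof:** Apply Theorem 4 to $f-1$ with $\lambda=f_{\min}$ and $\varepsilon=f_{\min}/f_{\max}$. The hypothesis holds because $(1-1/f_{\max})f(S)\ge f(S)-1$. □

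The dependence on $\varepsilon$ in Theorem 15 cannot be improved. For $\varepsilon=0$, the following bound is that of Singh and Végh [16]. We check that it degrades only linearly in $\varepsilon$.

**Theorem 17** *For all $k\ge2$, $n\ge5$ and $0\le\varepsilon\le1/4$, there is an instance on $n$ nodes with $\mathrm{OPT}(k)\ge1$ and $\mathrm{LP}(k+\varepsilon)\le2\varepsilon+2/(n-1)$.*

**Proof:** Let $m=n-1$ and $V=\{0,\dots,m\}$. For $1\le j\le m$, *gap* $j$ lies between the nodes $j-1$ and $j$. The instance has the following arcs, each of capacity 1. All lower bounds are zero.

- Across each gap there are $k+1$ unconstrained arcs from its even end to its odd end, and $k-1$ in the opposite direction. These have cost 0.
- For $1\le j<m$, a *short pair* joins $j-1$ and $j+1$. It has upper bound 1 and cost 0.
- A *long pair* joins $0$ and $m$. It has upper bound 1 and cost 1 in each direction.

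Let $S_j$ be the side of gap $j$ that contains its odd end. Only $k-1$ unconstrained arcs leave $S_j$. Short pair $j$ helps only $S_j$ in one direction, and only $S_{j+1}$ in the other. There are $m$ such sets and $m-1$ short pairs, so every integral solution uses the long pair.

For the fractional solution, use all unconstrained arcs. Let short pair $j$ give $1-j/m$ to $S_j$ and $j/m$ to $S_{j+1}$. Then each $S_j$ receives $1-1/m$ from short pairs. Put $\varepsilon+1/m\le1/2$ on each arc of the long pair.

Let $S$ be a proper set. If $S$ contains the even end of some gap but not its odd end, then at least $k+1$ leaves $S$. Otherwise each gap whose ends $S$ separates contributes $k-1$, and there are three cases.

- If there is one such gap, then $S$ is some $S_j$, and exactly $k+\varepsilon$ leaves it.
- If there are two, at most one short pair spans both. So the short pairs contribute at least $2(1-1/m)-1\ge1/2$, and the total is at least $2(k-1)+1/2\ge k+\varepsilon$.
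- If there are at least three, the total is at least $3(k-1)\ge k+1$. □

The logarithm in Theorem 4 arises twice, in the union bound of Lemma 8 and in the harmonic sum of Step 3. We do not know whether either is necessary, and we conjecture that $\mathrm{OPT}(k-1)=O(\mathrm{LP}(k))$ with an absolute constant. It is also open whether the ratio $f_{\max}/f_{\min}$ and the positivity assumption can be removed from Corollary 16. In our proof, the connectivity $\lambda$ is needed only for the arborescences behind Lemma 7.
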